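# Personalized Public Features Either Leak or Can Be Simulated under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-feature local differential privacy (LDP), each user publishes some of her features and protects the others together with her label. We determine how much this relaxation can be worth, over all statistical tasks and all interactive protocols. Suppose that users choose which of $d$ binary features to protect, and that each choice carries a constant amount of independent randomness. If the published features reveal at most $L$ nats about the protected features, then everything the curator sees from $n$ users can be reproduced under ordinary LDP, with no public features, from $(ne^L)^{O(\log d)}$ users. The data distribution is unknown and otherwise arbitrary, and the exponent is optimal up to a constant. An exponential saving therefore requires a leakage of $\Omega(d/\log d)$ nats. When all users protect the same features, by contrast, exponential savings occur with no leakage at all. For features with bounded density, we characterize the cost of simulation up to polynomials for every distribution of privacy preferences.

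## 1 Introduction

Local differential privacy protects users without a trusted curator, but it is expensive. It is polynomially equivalent to the statistical query model, so some easy learning problems require exponentially many users (Kasiviswanathan et al., 2011).

Ma, Jia and Yang (2025) proposed to lower this price through *semi-feature LDP*, which protects only the label and some of the features. They distinguish *aligned* preferences, where everyone protects the same features, from *personalized* preferences, where each user chooses. For Hölder regression in fixed dimension, they show that public features improve the minimax rate. They also warn that the guarantee loses its meaning when the private features can be inferred from the public ones.

This leaves a basic question about the model. *How much can public features buy, on any task, while the protected features remain hard to infer?* A general bound follows by treating the public features as a message and simulating it with statistical queries (Ben-David and Dichterman, 1998; Steinhardt et al., 2016). That bound is exponential in the number of public features. We show that it is unavoidable for aligned preferences and far from the truth for personalized ones.

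We measure the value of public features by the number of ordinary LDP users needed to reproduce the curator's entire view. Our contributions are the following.

- **Personalized public features leak or can be simulated.** Take any distribution of preferences and flip each choice independently with a small constant probability. With leakage $L$, every $n$-user protocol on binary data can then be simulated by $(ne^L)^{O(\log d)}$ LDP users who send one bit each (Theorem 4.3). No model for the features or the label is assumed.
- **The bound is tight in both $n$ and $L$**, for every such distribution of preferences (Theorem 4.1).
- **For bounded densities, one quantity covers all preferences.** Up to polynomials, the cost of simulation is a count of the feature sets that an inverse polynomial fraction of users publish together (Theorems 4.1 and 4.2).

## 2 Related Work

**Public Features.** Krichene et al. (2024) and Ghazi et al. (2024) study public features under central privacy. In the local model, sharp rates are known for particular tasks. These include regression with aligned public features (Ma et al., 2025), non-parametric learning with private labels (Zhao et al., 2025), and convex optimization with private labels (Chua et al., 2026). Learning from partially observed examples goes back to Ben-David and Dichterman (1998); see also the recent preprint *Learning with Erasures*. Our curator additionally obtains interactive private reports about the unobserved part. We know of no earlier sub-exponential simulation of such protocols when a constant fraction of the features is public.

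**Personalized and Correlated Privacy.** Amorino and Gloter (2025) give each coordinate its own privacy budget. Aliakbarpour et al. (2024) and Wang et al. (2026) design mechanisms that account for correlation between sensitive and insensitive features. Our results point in the converse direction: they limit what any mechanism can gain when that correlation is small.

**Techniques.** We borrow several ideas, and prove the forms we need in the appendix.

- Fitting a surrogate distribution by multiplicative weights follows Hardt and Rothblum (2010) and Feldman (2017).
- The reduction from many users to one is the Hellinger inequality of Jayram (2009), used for distributed estimation by Braverman et al. (2016).
- Lemma A.7 is in the spirit of Austin (2020), who approximates weakly dependent distributions by mixtures of products in transportation distance. We need pointwise domination instead. One step uses a submodularity argument like that of Feige et al. (2011).
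- Lemma A.6 is a list-decoding statement, as in Diakonikolas et al. (2018). Its passage through decreasing noise levels resembles the warm starts of Gatmiry et al. (2024) for Gaussian mixtures.
- Lemma A.8 adapts the tensor-square argument for threshold rank (Barak et al., 2011; Buhai et al., 2025). Lemma A.4 uses the optimality condition for maximum-likelihood mixtures (Li and Barron, 1999).

## 3 Methodology

Section 3.1 sets up the model, Section 3.2 defines leakage, and Section 3.3 gives the simulating mechanism.

### 3.1 Preliminaries

**Notations.** Let $d,q\ge2$. A record is $x=(x^0,x^1,\dots,x^d)\in\Omega=[q]^{d+1}$, where $x^0$ is the label. We write $x^S$ for the coordinates in $S$, and $U$ for the uniform distribution on $\Omega$. For a measure $\mu$, $|\mu|$ is its mass, $\mu(f)$ is the integral of $f$, and $\|f\|_\mu=\mu(f^2)^{1/2}$. Inequalities, minima $\wedge$ and positive parts of measures are pointwise. A *product distribution* has independent coordinates. Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $c_p>0$ depends only on $p$.

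**Semi-feature LDP.** There are $n$ users with i.i.d. records $X_i\sim P$. Independently of the records, they draw i.i.d. sets $S_i\subseteq[d]$ of public features from a known *mask law* $\pi$.

Each user first posts $(S_i,X_i^{S_i})$. Finitely many rounds follow. In each round the curator selects a user, who posts a randomized function of her record and of everything posted so far. Users may speak repeatedly. The *view* $V$ consists of all posts and the curator's coins, and $\Pi(P)$ is its law under the protocol $\Pi$. We write sums over views; for real-valued messages these are integrals of densities.

**Definition 3.1.** A protocol is *$\varepsilon$-semi-feature LDP* if, for all fixed masks and records, changing the label and private features of one user changes the probability of each view by a factor of at most $e^\varepsilon$. It is *$\varepsilon$-LDP* if, in addition, all $S_i$ are empty.

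This extends the sequential definition of Ma et al. (2025) to full interaction.

**Definition 3.2.** A protocol *simulates* $\Pi$ on a family $\mathcal P$ with error $\delta$ if a randomized function of its view has law within total variation $\delta$ of $\Pi(P)$, for every $P\in\mathcal P$.

A simulator solves every task that $\Pi$ solves on $\mathcal P$. For any loss with values in $[0,1]$, its risk is larger by at most $\delta$.

**Mask Laws.** For a feature set $T$ and $\sigma>0$, put
$$\lambda_T=\Pr_{S\sim\pi}(T\subseteq S),\qquad \Lambda_\pi(\sigma)=\sum_{T:\ \lambda_T\ge\sigma}(q-1)^{|T|}.$$
For binary features, $\Lambda_\pi(\sigma)$ counts the sets that at least a $\sigma$ fraction of users publish together.

**Definition 3.3.** Let $0<p\le1/2$. A mask law is *$p$-diffuse* if each user draws a profile $a\in[p,1-p]^d$ from an arbitrary distribution and then publishes each feature $j$ independently with probability $a^j$.

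Any mask law becomes $p$-diffuse when each choice is flipped independently with probability $p$. A diffuse law satisfies $p^{|T|}\le\lambda_T\le e^{-p|T|}$. Hence, for $\sigma\le1$,
$$\Lambda_\pi(\sigma)\le(dq)^{\log(1/\sigma)/p}.\tag{1}$$

### 3.2 Leakage from Public Features

Let $W=[d]\setminus S$ be the set of protected features. The evidence that the public features give about them is
$$\iota_S(x)=\log\frac{P(x^W\mid x^S)}{P(x^W)}.$$
The label plays no part in this quantity.

**Definition 3.4.** Let $L,\gamma\ge0$. A distribution $P$ is *$(L,\gamma)$-concealing* if $\mathbb E(\iota_S(X)-L)_+\le\gamma$, where $S\sim\pi$ and $X\sim P$ are independent.

This is a tail condition. Since $\iota_S(x)\le-\log P(x^W)$, we have $\Pr(\iota_S>d\log q+s)\le e^{-s}$. Taking $s=\log(2/\gamma)$ shows that, for $0<\gamma<1$, $P$ is $(L,\gamma)$-concealing whenever
$$\Pr(\iota_S(X)>L)\le\frac{\gamma}{2\log(2q^d/\gamma)}.\tag{2}$$

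Independent features are $(0,0)$-concealing. More generally, suppose the feature distribution lies below a sum of $M$ product distributions with average $\bar Q$. Then it lies below $M^2\bar Q(x^S)\bar Q(x^W)$, and Markov's inequality gives $\Pr(\iota_S>2\log M+2s)\le2e^{-s}$. So it is $(2\log(4M/\gamma),\gamma)$-concealing. This covers bounded densities and latent class models.

### 3.3 The `Surrogate` Mechanism

The simulator learns a synthetic population $R$ and runs the given protocol on it. It cannot afford to make $R$ close to $P$ in total variation, so it checks a short list of expectations instead.

A *certificate of size $N$ at $R$* is a set $\Psi_R$ of at most $N$ functions $\Omega\to[-1,1]$. We say that $P$ *passes* it if $|P(\psi)-R(\psi)|\le1/N$ for all $\psi\in\Psi_R$. Certificates are combined by taking their union and adding their sizes.

> **Algorithm 1: `Surrogate`**
>
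> **Input:** a protocol $\Pi$, certificates $\Psi_R$ of size $N$ for all $R$, a budget $\varepsilon_0\in(0,1]$, and a batch size $m$.
>
> **Initialization:** $R=U$.
>
> **Repeat** at most $\lceil8N^2\log|\Omega|\rceil+1$ times:
>
> 1. For each $\psi\in\Psi_R$, ask $m$ new users for a random sign with mean $\tanh(\varepsilon_0/2)\psi(X)$. Let $\hat\psi$ be the average sign divided by $\tanh(\varepsilon_0/2)$.
> 2. If $|\hat\psi-R(\psi)|\le3/(4N)$ for all $\psi$, leave the loop.
> 3. Otherwise take a violating $\psi$, let $s=\operatorname{sign}(\hat\psi-R(\psi))/(2N)$, and replace $R$ by the distribution proportional to $Re^{s\psi}$.
>
> **Output:** a view drawn from $\Pi(R)$.

**Proposition 3.5.** *`Surrogate` is $\varepsilon_0$-LDP. Let $\delta\in(0,1/2)$. For a suitable $m$, it uses at most $(2N\log|\Omega|/\delta)^C/\varepsilon_0^2$ users, and with probability at least $1-\delta/2$, $P$ passes the certificate at the final $R$.*

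The main work is to construct small certificates that force $\Pi(R)$ to be close to $\Pi(P)$.

## 4 Theoretical Results

Section 4.1 gives lower bounds. Section 4.2 treats all mask laws under a density assumption, and Section 4.3 removes that assumption for diffuse laws. Throughout, $\varepsilon_0\in(0,1]$ and $\delta\in(0,1/2)$.

### 4.1 Lower Bounds

**Theorem 4.1.** *Consider $\varepsilon_0$-LDP simulators with error $1/10$, with any amount of interaction.*

*(a) Let $\pi$ be arbitrary, $q$ a power of two, and $0<\varepsilon\le1$. There is an $n$-user $\varepsilon$-semi-feature LDP protocol whose simulation on distributions with uniform features requires at least*
$$\frac1{64\varepsilon_0^2}\,\Lambda_\pi\!\left(\frac{Cd\log q}{n\varepsilon^2}\right)\quad\text{users.}$$

*(b) Let $\pi$ be $p$-diffuse, $q=2$, $d\ge d_0(p)$, $n\ge d^2$ and $L+\log n\le\sqrt d$. There is an $n$-user $1$-semi-feature LDP protocol whose simulation on $(L,0)$-concealing distributions requires at least $(ne^L)^{c_p\log d}/\varepsilon_0^2$ users.*

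Both bounds come from testing problems that the protocol solves and that no smaller LDP protocol can solve. They therefore describe actual savings in sample size.

### 4.2 Simulation for Bounded Densities

Ma et al. (2025) assume that the feature density is bounded above and below. The upper bound alone gives the following result.

**Theorem 4.2.** *Let $\pi$ be arbitrary, $\bar c\ge1$, and $t=\bar c\,dqne^\varepsilon/\delta$. Consider the distributions whose feature marginal is at most $\bar cq^{-d}$ everywhere. On this family, `Surrogate` simulates any $n$-user $\varepsilon$-semi-feature LDP protocol with error $\delta$ using at most*
$$\big(t\,\Lambda_\pi(t^{-C})\big)^C/\varepsilon_0^2\quad\text{users.}$$

Together with Theorem 4.1(a), this characterizes the mask laws under which public features add power. For binary features with bounded density, all protocols with polynomially many users have polynomial simulations if and only if $\Lambda_\pi(d^{-a})$ is polynomial in $d$ for every fixed $a$.

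| Mask law | $\Lambda_\pi(\sigma)$ for $\sigma\le1$ | Cost of simulation |
|---|---|---|
| Aligned, with $s$ private features | $q^{d-s}$ | exponential in $d-s$ |
| $p$-diffuse | at most $(dq)^{\log(1/\sigma)/p}$ | quasi-polynomial |
| Each feature public independently with probability $(dq)^{-a}$ | at most $\sigma^{-1/a}$ | polynomial |

In the first row, $q^{d-s}$ is also the factor in sample size that Ma et al. (2025) save for Hölder regression at resolution $1/q$.

### 4.3 Simulation for Arbitrary Distributions

Our main theorem replaces the density assumption by the requirement that the protected features be concealed.

**Theorem 4.3.** *Let $\pi$ be $p$-diffuse, $L\ge0$, and $\gamma=(\delta^2/(64n))^2$. On the family of all $(L,\gamma)$-concealing distributions, `Surrogate` simulates any $n$-user $\varepsilon$-semi-feature LDP protocol with error $\delta$ using at most*
$$\frac1{\varepsilon_0^2}\left(\frac{nq\,e^{L+\varepsilon}}{\delta}\right)^{C\log(dq)/p^3}\quad\text{users.}$$

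Fix $p$, and take $q=2$, $\varepsilon=\varepsilon_0=1$ and $\delta=1/10$. In the range of Theorem 4.1(b), the worst-case cost of giving up public features is then
$$(ne^L)^{\Theta(\log d)}$$
for every $p$-diffuse mask law.

The proof has three steps.

1. Concealment forces $P$ to lie, up to small mass, below a sum of $\mathrm{poly}(nqe^L/\delta)$ unknown product distributions.
2. Statistical queries locate these products, by induction over decreasing erasure rates.
3. Near a known product distribution, all tests available to the curator lie close to a space of quasi-polynomial dimension. This remains true when the tests use private reports. Matching second moments on that space controls the view.

Read in the other direction, the theorem says that a large saving implies leakage.

**Corollary 4.4.** *Let $q=2$ and let $\pi$ be $p$-diffuse. Suppose a task on a family $\mathcal P$ is solved with probability $0.9$ by $n$ users under $1$-semi-feature LDP, while success probability $0.8$ requires $N$ users under $1$-LDP. Put*
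$$L=\frac{cp^3\log N}{\log(2d)}-\log(60n).$$
*If $L\ge0$, then some $P\in\mathcal P$ satisfies $\Pr(\iota_S(X)>L)\ge(2nd)^{-C}$.*

*Proof.* Otherwise, by (2), all of $\mathcal P$ is $(L,\gamma)$-concealing, with $\gamma$ as in Theorem 4.3 for $\delta=1/10$. That theorem then solves the task with fewer than $N$ users. ∎

In particular, reducing $2^{\Omega(d)}$ users to $\mathrm{poly}(d)$ requires a leakage of $\Omega(d/\log d)$ nats for an inverse polynomial fraction of users. With half the features public and aligned, Theorem 4.1(a) achieves the same reduction with zero leakage.

## 5 Limitations

The simulator is a tool for proving limits. We bound its number of users but not its running time, and we report no experiments. A quasi-polynomial saving can still be large in practice.

The results concern finite alphabets and growing dimension. They do not resolve polynomial factors, such as the rates in fixed dimension, and the dependence of the exponent on $p$ is not matched. Masks are assumed independent of the records. For mask laws that are not diffuse, we do not know the cost of simulation under concealment alone.

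## References

- Aliakbarpour, Chaudhuri, Courtade, Fallah and Jordan (2024). Enhancing feature-specific data protection via Bayesian coordinate differential privacy. arXiv:2410.18404.
- Amorino and Gloter (2025). Minimax rate for multivariate data under componentwise local differential privacy constraints. *Annals of Statistics*.
- Austin (2020). Multi-variate correlation and mixtures of product measures. *Kybernetika*; arXiv:1809.10272.
- Barak, Raghavendra and Steurer (2011). Rounding semidefinite programming hierarchies via global correlation. *FOCS*.
- Ben-David and Dichterman (1998). Learning with restricted focus of attention. *JCSS*.
- Braverman, Garg, Ma, Nguyen and Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
- Buhai, Hua, Steurer and Vári-Kakas (2025). Finding colorings in one-sided expanders. *FOCS*.
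- Chua, Ghazi, Kumar, Manurangsi, Sun and Zhang (2026). Convex optimization with local label differential privacy: Tight bounds in all privacy regimes. arXiv:2605.10200.
- Diakonikolas, Kane and Stewart (2018). List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*.
- Feige, Mirrokni and Vondrák (2011). Maximizing non-monotone submodular functions. *SIAM Journal on Computing*.
- Feldman (2017). A general characterization of the statistical query complexity. *COLT*.
- Gatmiry, Kelner and Lee (2024). Learning mixtures of Gaussians using diffusion models. Preprint.
- Ghazi, Kamath, Kumar, Manurangsi, Meka and Zhang (2024). On convex optimization with semi-sensitive features. *COLT*.
- Hardt and Rothblum (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.
- Jayram (2009). Hellinger strikes back: A note on the multi-party information complexity of AND. *RANDOM*.
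- Kasiviswanathan, Lee, Nissim, Raskhodnikova and Smith (2011). What can we learn privately? *SIAM Journal on Computing*.
- Krichene, Mayoraz, Rendle, Song, Thakurta and Zhang (2024). Private learning with public features. *AISTATS*.
- *Learning with Erasures*. Preprint, arXiv:2612.39885.
- Li and Barron (1999). Mixture density estimation. *NIPS*.
- Ma, Jia and Yang (2025). Locally private estimation with public features. *AISTATS*; arXiv:2405.13481.
- Steinhardt, Valiant and Wager (2016). Memory, communication, and statistical queries. *COLT*.
- Wang, Zhang and Cummings (2026). Integrating feature correlation in differential privacy with applications in DP-ERM. arXiv:2605.03945.
- Zhao, Ma, Shen, Wang and Fan (2025). On theoretical limits of learning with label differential privacy. arXiv:2502.14309.

## Appendix A: Proofs

### A.1 Proof of Proposition 3.5

Each user sends one sign, whose likelihood ratio is at most $\frac{1+\tanh(\varepsilon_0/2)}{1-\tanh(\varepsilon_0/2)}=e^{\varepsilon_0}$.

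There are $O(N^3\log|\Omega|)$ estimates. Take $m=\lceil CN^2\varepsilon_0^{-2}\log(N\log|\Omega|/\delta)\rceil$. By Hoeffding's inequality, all estimates are within $1/(4N)$ of the truth with probability at least $1-\delta/2$.

On this event, $P$ passes whenever the loop stops at step 2. By Hoeffding's lemma, each update decreases $\mathrm{KL}(P\|R)$ by
$$sP(\psi)-\log R(e^{s\psi})\ge s\big(P(\psi)-R(\psi)\big)-s^2/2\ge1/(8N^2).$$
Since $\mathrm{KL}(P\|U)\le\log|\Omega|$, the loop does stop at step 2. ∎

### A.2 Proof of Theorem 4.1

Write $\mathrm H^2(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2^2$. Then $\mathrm{TV}^2\le\mathrm H^2\le2\,\mathrm{TV}$ and $\mathrm H^2\le\chi^2$.

**Lemma A.1** (Jayram, 2009). *Let $\Pi_i$ be the law of the view when user $i$ draws from $P$ and all others draw from $R$. Then $\mathrm H^2(\Pi(P),\Pi(R))\le4\sum_i\mathrm H^2(\Pi_i,\Pi(R))$.*

*Proof.* Add users who post nothing, so that $n$ is a power of two. Let $v_A$ be the square root of the law of the view when the users in $A$ draw from $P$ and the others from $R$. The probability of a view is a product of factors, each depending on one record. So for disjoint $A,A'$ we have $v_Av_{A'}=v_{A\cup A'}v_\emptyset$ pointwise. These are unit vectors, and therefore $\|v_{A\cup A'}-v_\emptyset\|=\|v_A-v_{A'}\|$.

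For a partition of the users into $k$ blocks,
$$\sum_{j<j'}\|v_{A_j}-v_{A_{j'}}\|^2\le k\sum_j\|v_{A_j}-v_\emptyset\|^2.$$
A random perfect matching of the blocks contains each pair with probability $1/(k-1)$. Merging along some matching thus multiplies $\sum_j\|v_{A_j}-v_\emptyset\|^2$ by at most $k/(k-1)$. Start from singletons and use $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. ∎

**Lemma A.2.** *Let $P_\theta=(1+g_\theta)U$ be distributions indexed by a random $\theta$, with $\mathbb E_\theta[U(g_\theta\psi)^2]\le\beta U(\psi^2)$ for all $\psi$. If an $N$-user $\varepsilon_0$-LDP protocol has $\mathrm{TV}(\Pi(P_\theta),\Pi(U))\ge1/2$ for all $\theta$, then $N\ge1/(64\beta\varepsilon_0^2)$.*

*Proof.* With all records drawn from $U$, put $\psi_{i,v}(x)=\Pr(V=v\mid X_i=x)/\Pr(V=v)-1$. Privacy gives $|\psi_{i,v}|\le2\varepsilon_0$. Hence
$$\mathbb E_\theta\,\chi^2(\Pi_i\|\Pi(U))=\mathbb E_\theta\sum_v\Pr(V=v)\,U(g_\theta\psi_{i,v})^2\le4\beta\varepsilon_0^2.$$
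Lemma A.1 gives $1/4\le16N\beta\varepsilon_0^2$. ∎

*Proof of Theorem 4.1.* In each case we give a semi-feature protocol that distinguishes $U$ from all $P_\theta$ with both errors at most $1/20$. A simulator's views under $U$ and $P_\theta$ are then at distance at least $0.7$, so Lemma A.2 applies.

(a) Let $\sigma=Cd\log q/(n\varepsilon^2)$; we may assume $\sigma\le1$. Identify $[q]$ with a vector space over $\mathbb F_2$, and let $y\in\{\pm1\}$ be a nontrivial character of the label. There are exactly $\Lambda_\pi(\sigma)$ characters $\chi$ of the features whose support $T$ has $\lambda_T\ge\sigma$. Choose one uniformly and put $g_\chi=y\chi$. The features are uniform under $P_\chi$, and Bessel's inequality gives $\beta=1/\Lambda_\pi(\sigma)$.

Each user posts a sign $\tilde y_i$ with mean $\tau y_i$, where $\tau=\tanh(\varepsilon/2)\ge\varepsilon/3$. The curator computes
$$Z_\chi=\sum_i\mathbf 1\{T\subseteq S_i\}\,\tilde y_i\,\chi(X_i).$$
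Its mean is $0$ under $U$ and $n\lambda_T\tau$ under $P_\chi$. Each term is bounded by $1$ and has second moment $\lambda_T$. By Bernstein's inequality, a deviation of $n\lambda_T\tau/2$ has probability at most $2e^{-cn\sigma\varepsilon^2}\le q^{-d}/20$. Reject $U$ if some $Z_\chi\ge n\lambda_T\tau/2$, and take a union bound over at most $q^d$ characters.

(b) Suppose first that $L\le\log n$. Put $k=\lfloor\log n/(4\log(1/p))\rfloor$, so that $c_p\log(ne^L)\le k\le\sqrt d$. Every $k$-set has $\lambda_T\ge p^k\ge n^{-1/4}\ge Cd/n$. Since $\binom dk\ge d^{k/2}$, part (a) proves the claim.

Now suppose that $L>\log n$, and put $k=\lfloor L\rfloor$. By the Gilbert–Varshamov bound, there is a linear code $\mathcal H\subseteq\mathbb F_2^k$ of dimension greater than $(1-p/2)k$ and minimum distance at least $c_pk$. For a $k$-set $T\subseteq[d]$, regard the codewords as parity checks on $x^T$. Let $P_T$ be uniform on the records that satisfy all these checks. Then $\iota_S\le\log|\mathcal H|\le L$ for every $S$, so $P_T$ is $(L,0)$-concealing.

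The function $g_T$ is a sum of fewer than $2^k$ parities $\chi_A$, each with $A\subseteq T$ and $|A|\ge c_pk$. For uniform $T$ we have $\Pr(A\subseteq T)\le(k/d)^{|A|}$. Cauchy–Schwarz and Parseval's identity therefore give
$$\beta\le2^k(k/d)^{c_pk}\le d^{-c_pk/4}.$$

The curator rejects $U$ if, for some $T$, no user's public features violate a check. This always happens under $P_T$. Under $U$, fix $T$. By Markov's inequality, a user hides at most $(1-p/2)k$ features of $T$ with probability at least $p/2$. By dimension counting, some nonzero check then involves only public features, and it fails with probability $1/2$. The error under $U$ is thus at most $d^k(1-p/4)^n\le1/20$. Since $k\ge\frac13\log(ne^L)$, the claim follows. ∎

### A.3 Proofs of Theorems 4.2 and 4.3

A channel $\mathrm K$ with input $x$ and output $o=(S,u,z)$ is *$(\pi,\varepsilon)$-masked* if, for some probability kernel $r$,
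$$\mathrm K(S,u,z\mid x)\le e^\varepsilon\,\pi(S)\,\mathbf 1\{x^S=u\}\,r(z\mid S,u).\tag{3}$$
A *test* of $\mathrm K$ is a function $\Phi(x)=\sum_o\mathrm K(o\mid x)\phi(o)$ with $0\le\phi\le1$.

A *$B$-combination* of a list $\mathcal L$ of distributions is a measure $\sum_{Q\in\mathcal L}w_QQ$ with $w_Q\ge0$ and $\sum w_Q\le B$. For product distributions, put $h(Q,Q')=\sum_j\mathrm H^2(Q^j,Q'^j)$, where $Q^j$ is the $j$-th marginal.

We use five lemmas, proved in Section A.4. Lemmas A.4 and A.5 hold for every alphabet size, and in Lemma A.4 the masks may also contain coordinate $0$.

**Lemma A.3 (Reduction to one user).** *Let $\Pi$ be an $n$-user $\varepsilon$-semi-feature LDP protocol, and let $\gamma=(\delta^2/(64n))^2$. For every $R$ there is a $(\pi,\varepsilon)$-masked channel $\mathrm K_R$ with the following property. If*
$$P(\Phi^2)\le R(\Phi^2)+3\gamma\quad\text{for all tests }\Phi\text{ of }\mathrm K_R,\tag{4}$$
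*then $\mathrm{TV}(\Pi(P),\Pi(R))\le\delta/2$.*

**Lemma A.4 (Comparison).** *Let $\mathrm K$ be $(\pi,\varepsilon)$-masked, let $\mathcal L$ be a list of $\ell\ge1$ product distributions, and let $B\ge2$. At every $R$ there is a certificate of size*
$$\big(\ell Be^\varepsilon\Lambda_\pi((Be^\varepsilon)^{-C})\big)^C$$
*with the following property. Suppose $P$ passes, and a nonnegative measure $P_0$ lies below both $P$ and some $B$-combination of $\mathcal L$. Then $P_0(\Phi^2)\le R(\Phi^2)+1/B$ for all tests $\Phi$.*

**Lemma A.5 (Covering a ball).** *For a product distribution $Q'$ and $D\ge1$, there is a list $\mathcal L(Q',D)$ of at most $(dq)^{CD}$ product distributions with the following property. For every product distribution $Q$ with $h(Q,Q')\le D$, some $e^{18D}$-combination $\nu_Q$ of the list satisfies $|(Q-\nu_Q)_+|\le2e^{-D}$.*

**Lemma A.6 (Locating products).** *Let $0<\alpha\le1$ and $D=16\log(9/\alpha)$. At every $R$ there are a certificate of size $(dq)^{CD}$ and a set $\mathcal C$ of at most $9/\alpha$ product distributions with the following property. If $P$ passes, then every product distribution $Q$ with $|P\wedge Q|\ge\alpha$ has $h(Q,Q')\le D$ for some $Q'\in\mathcal C$.*

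**Lemma A.7 (Structure of concealing distributions).** *Let $\pi$ be $p$-diffuse and let $P$ be $(L,\gamma)$-concealing, with $0<\gamma<1$. There are at most $q(e^{L+1}/\gamma)^{6/p^2}$ product distributions $Q_k$ with $|P\wedge\sum_kQ_k|\ge1-\gamma$.*

By Proposition 3.5 and Lemma A.3, it suffices to construct at every $R$ a certificate such that every $P$ in the family that passes it satisfies (4).

*Proof of Theorem 4.2.* Here $P\le\bar cqU$. Apply Lemma A.4 to $\mathrm K_R$ with $\mathcal L=\{U\}$, $B=\bar cq/\gamma$ and $P_0=P$. ∎

*Proof of Theorem 4.3.* Put
$$M=q(e^{L+1}/\gamma)^{6/p^2},\qquad\alpha=\gamma/M,\qquad D=16\log(9/\alpha),\qquad B=Me^{18D}.$$
Take the certificate and the set $\mathcal C$ from Lemma A.6. Add the certificate of Lemma A.4 for $\mathrm K_R$, $B$, and the list
$$\mathcal L=\{U\}\cup\bigcup_{Q'\in\mathcal C}\mathcal L(Q',D).$$
None of these choices depends on $P$. By (1), the total size is $(dq)^{O((D+\varepsilon)/p)}$. Since $D=O(p^{-2}\log(nqe^L/\delta))$, this gives the stated number of users.

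Suppose that a concealing $P$ passes, and take the $Q_k$ from Lemma A.7. Call $Q_k$ *heavy* if $|P\wedge Q_k|\ge\alpha$, and *light* otherwise. By Lemmas A.6 and A.5, each heavy $Q_k$ has an $e^{18D}$-combination $\nu_k$ of $\mathcal L$ with $|(Q_k-\nu_k)_+|\le2e^{-D}\le\alpha$.

Put $P_0=P\wedge\sum_{\rm heavy}\nu_k$. Pointwise,
$$P\wedge\sum_kQ_k\le P_0+\sum_{\rm heavy}(Q_k-\nu_k)_++\sum_{\rm light}P\wedge Q_k.$$
Hence $|P_0|\ge1-\gamma-M\alpha=1-2\gamma$. Lemma A.4 now gives, for every test,
$$P(\Phi^2)\le P_0(\Phi^2)+2\gamma\le R(\Phi^2)+3\gamma.\qquad∎$$

### A.4 Proofs of Results in Section A.3

*Proof of Lemma A.3.* On input $x$, the channel $\mathrm K_R$ picks a user $i$ uniformly and gives her the record $x$. It draws the other records from $R$ and all masks from $\pi$, runs $\Pi$, and outputs $(S_i,x^{S_i},(i,V))$. Definition 3.1 gives (3), where $r$ is the law of $(i,V)$ when the chosen user has mask $S$ and a fixed record extending $u$.

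If $\Phi$ is a test, so is $1-s\Phi$ for $s=\sqrt{3\gamma}\le1$. Applying (4) to it and expanding gives
$$2s\big(R(\Phi)-P(\Phi)\big)\le s^2+3\gamma=2s^2.$$
Taking the supremum over tests,
$$\frac1n\sum_i\mathrm{TV}(\Pi_i,\Pi(R))=\mathrm{TV}(\mathrm K_RP,\mathrm K_RR)\le s\le\frac{\delta^2}{32n}.$$
Lemma A.1 yields $\mathrm{TV}(\Pi(P),\Pi(R))^2\le8ns\le\delta^2/4$. ∎

The comparison lemma rests on the following dimension bound.

**Lemma A.8.** *Let $\mathrm K$ be $(\pi,\varepsilon)$-masked, $Q$ a product distribution, $0<\eta<1$, and $\sigma=\eta^2e^{-4\varepsilon}/2$. There is a space $\mathcal V_Q$ of dimension at most $\Lambda_\pi(\sigma)/\sigma$ such that every test $\Phi$ has $\|\Phi-v\|_Q^2\le\eta$ for some $v\in\mathcal V_Q$.*

*Proof.* Let $m(S,u,z)=\pi(S)Q(x^S=u)r(z\mid S,u)$, a probability distribution. Let $\mathcal A:L^2(m)\to L^2(Q)$ map $\phi$ to $\Phi$. Let $\mathcal V_Q$ be spanned by the orthonormal eigenfunctions $f_1,\dots,f_k$ of $\mathcal A\mathcal A^*$ with eigenvalues above $\eta$. Since $\|\phi\|_m\le1$, the approximation claim holds. It remains to bound $k$, which we may assume is positive.

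By (3), the quadratic form of $\mathcal A\mathcal A^*$ has kernel
$$0\le J(x,x')=Q(x)Q(x')\sum_o\frac{\mathrm K(o\mid x)\mathrm K(o\mid x')}{m(o)}\le e^{2\varepsilon}J_0(x,x').$$
Here $J_0$ is the law of the pair $(X,X')$ obtained by drawing $X\sim Q$ and $S\sim\pi$, and resampling the coordinates outside $S$.

For each coordinate, choose an orthonormal basis of $L^2(Q^j)$ containing the constant function. The product basis $\{\chi\}$ diagonalizes $J_0$, with eigenvalue $\lambda_T$ when the nonconstant factors of $\chi$ are indexed by $T$. So at most $\Lambda_\pi(\sigma)$ eigenvalues are at least $\sigma$.

Put $F=(f_1,\dots,f_k)^\top$ and $G=FF^\top/|F|$, with $G=0$ where $F=0$. Under $J_0$,
$$\mathbb E|\langle F(X),F(X')\rangle|\ge e^{-2\varepsilon}\eta k,\qquad\mathbb E\,|F(X)||F(X')|\le k.$$
By Cauchy–Schwarz,
$$\mathbb E\langle G(X),G(X')\rangle=\mathbb E\frac{\langle F(X),F(X')\rangle^2}{|F(X)||F(X')|}\ge e^{-4\varepsilon}\eta^2k=2\sigma k.$$

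On the other hand, $\sum_\chi\|Q(G\chi)\|_{\rm F}^2=Q(|F|^2)=k$. Each term of this sum is at most $1$, because for every matrix $Z$ with $\|Z\|_{\rm F}=1$,
$$\langle Z,Q(G\chi)\rangle\le Q(|\chi|\,|ZF|)\le Q(|ZF|^2)^{1/2}=1.$$
Expanding in the eigenbasis gives $\mathbb E\langle G(X),G(X')\rangle\le\Lambda_\pi(\sigma)+\sigma k$. Hence $k\le\Lambda_\pi(\sigma)/\sigma$. ∎

*Proof of Lemma A.4.* Put $b=12B^2$ and $\eta=b^{-4}$. Let $\sigma$ be as in Lemma A.8, and put $\Delta=\ell\Lambda_\pi(\sigma)/\sigma$.

(i) *A reference mixture.* Let $\nu_0$ maximize $\sum_{x:R(x)>0}R(x)\log(R(x)+b\nu_0(x))$ over mixtures of $\mathcal L$. The first-order condition gives $b\,Q\big(R/(R+b\nu_0)\big)\le1$ for each $Q\in\mathcal L$, with $0/0=0$. Hence $Q(R>b\nu_0)\le2/b$. Define
$$\nu=\frac{\nu_0}2+\frac1{2\ell}\sum_{Q\in\mathcal L}Q=\sum_{Q\in\mathcal L}a_QQ.$$
Then $Q\le2\ell\nu$ and $Q(R>2b\nu)\le2/b$ for all $Q\in\mathcal L$.

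(ii) *An approximating space.* Let $\mathcal V\subseteq L^2(\nu)$ consist of the functions $\sum_Q(a_QQ/\nu)v_Q$ with $v_Q\in\mathcal V_Q$. Its dimension is at most $\Delta$. By Jensen's inequality and Lemma A.8, the projection $v$ of any test $\Phi$ onto $\mathcal V$ satisfies $\|\Phi-v\|_\nu\le b^{-2}$. Take an orthonormal basis $(e_j)$ of $\mathcal V$, and put
$$G=\Big\{\nu>0,\ \ R\le2b\nu,\ \ \sum_je_j^2\le2\ell\Delta b\Big\}.$$
By (i) and Markov's inequality, $Q(G^c)\le3/b$ for all $Q\in\mathcal L$.

(iii) *The certificate.* It consists of the functions
$$\mathbf 1_G\,\frac{Q}{2\ell\nu}\quad(Q\in\mathcal L),\qquad\mathbf 1_G\,\frac{e_je_k}{2\ell\Delta b}\quad(\text{all }j,k),$$
with size $N=2\ell\Delta^2b^3$. This is within the stated bound.

(iv) *The inequality.* Let $P$ pass, and let $P_0\le P\wedge g\nu$, where $g\nu$ is a $B$-combination. The first group of functions gives $P(\mathbf 1_GQ/\nu)\le2b+2\ell/N\le3b$, so $P(\mathbf 1_Gg)\le3bB$. For $G'=G\cap\{g\le b^2\}$ we obtain
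$$P_0(G'^c)\le P_0(G^c)+P(G\setminus G')\le6B/b.$$

Write $v=\sum_jc_je_j$. Then $(\sum_j|c_j|)^2\le\Delta$, so the second group gives $|P(\mathbf 1_Gv^2)-R(\mathbf 1_Gv^2)|\le b^{-2}$. Since $P_0\le b^2\nu$ on $G'$ and $R\le2b\nu$ on $G$,
$$\|\mathbf 1_{G'}\Phi\|_{P_0}\le\|\mathbf 1_Gv\|_P+\frac1b\le\|\mathbf 1_Gv\|_R+\frac2b\le\|\Phi\|_R+\frac3b.$$
The first and last norms are at most $1$. Therefore
$$P_0(\Phi^2)\le R(\Phi^2)+\frac6b+\frac{6B}b\le R(\Phi^2)+\frac1B.\qquad∎$$

*Proof of Lemma A.5.* Let the list consist of the distributions obtained from $Q'$ by replacing at most $8D$ marginals with point masses. It has at most $((d+1)q+1)^{8D}$ members.

Write $h_j=\mathrm H^2(Q^j,Q'^j)$. Split $Q^j=\mu_j+\rho_j$, where $\rho_j$ is the restriction of $Q^j$ to $\{Q^j>4Q'^j\}$. Then
$$|\rho_j|\le4h_j,\qquad\sum_a\frac{\mu_j(a)^2}{Q'^j(a)}\le1+9h_j.$$
The first bound holds because $(\sqrt s-\sqrt t)^2\ge s/4$ when $s>4t$. For the second, use $s^2/t\le2s-t+9(\sqrt s-\sqrt t)^2$ when $s\le4t$, and note that $2s-t\ge0$ on the remaining symbols.

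Expand $Q=\sum_E\rho_E\otimes\mu_{E^c}$ over coordinate sets $E$, where subscripts denote products. We have $\sum_E|\rho_E|=\prod_j(1+|\rho_j|)\le e^{4D}$. The terms with $|E|>8D$ have total mass at most
$$2^{-8D}\prod_j(|\mu_j|+2|\rho_j|)\le2^{-8D}e^{4D}\le e^{-D}.$$
For every $E$,
$$|(\mu_{E^c}-e^{14D}Q'_{E^c})_+|\le e^{-14D}\sum\frac{\mu_{E^c}^2}{Q'_{E^c}}\le e^{-5D}.$$
So $\nu_Q=e^{14D}\sum_{|E|\le8D}\rho_E\otimes Q'_{E^c}$ has the required properties. ∎

*Proof of Lemma A.6.* Let $\mathrm E_t$ keep each coordinate independently with probability $t$ and replace it by $*$ otherwise. It maps product distributions to product distributions. Bounding overlap by Hellinger affinity, we have
$$h(\mathrm E_tQ,\mathrm E_tQ')=t\,h(Q,Q'),\qquad|\mathrm E_tQ\wedge\mathrm E_tQ'|\le e^{-t\,h(Q,Q')/2}.$$
Consider $t=2^{-j}$ for $2\le j\le\lceil\log_2(2d+2)\rceil$, and define
$$\mathcal Q_t=\{Q\text{ product}:\ |\mathrm E_tQ\wedge\mathrm E_tR|\ge\alpha/4\}.$$

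(i) *Few centers suffice at each scale.* Suppose that $k=\lceil8/\alpha\rceil$ members of $\mathcal Q_t$ have pairwise $h>D/(4t)$. Their erased versions have pairwise overlaps at most $e^{-D/8}=\alpha^2/81$. Apply the inequality $\max_ia_i\ge\sum_ia_i-\sum_{i<i'}a_i\wedge a_{i'}$ pointwise to the $k$ measures $\mathrm E_tQ\wedge\mathrm E_tR$. This gives
$$1\ge\frac{k\alpha}4-\binom k2\frac{\alpha^2}{81}\ge\frac32,$$
a contradiction. So a maximal separated subset $\mathcal C_t\subseteq\mathcal Q_t$ has at most $9/\alpha$ members. Every $Q\in\mathcal Q_t$ has $h(Q,Q')\le D/(4t)$ for some $Q'\in\mathcal C_t$. Put $\mathcal C=\mathcal C_{1/4}$.

(ii) *The certificate.* For each $t\le1/8$ with $\mathcal C_t\neq\emptyset$, apply Lemma A.4 on the alphabet $[q]\cup\{*\}$ with:

- the distribution $\mathrm E_{4t}R$ in place of $R$;
- the list $\bigcup_{Q'\in\mathcal C_t}\mathcal L(\mathrm E_{4t}Q',D)$ and $B=e^{18D}$;
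- the channel that reveals a uniformly random set of coordinates, for which $\varepsilon=0$ and $\lambda_T=2^{-|T|}$.

Averaging each function over the erasures turns this into a certificate on $\Omega$. The union over all scales has size $(dq)^{O(D)}$.

(iii) *Induction over scales.* Let $P$ pass and $|P\wedge Q|\ge\alpha$. We show that $Q\in\mathcal Q_t$ at every scale. The case $t=1/4$ then proves the lemma. At the smallest scale, both erased measures give the all-$*$ word mass at least $1/2$.

Suppose that $Q\in\mathcal Q_t$ with $t\le1/8$. Then $h(\mathrm E_{4t}Q,\mathrm E_{4t}Q')\le D$ for some $Q'\in\mathcal C_t$. Let $\nu$ be the combination that Lemma A.5 gives for $\mathrm E_{4t}Q$, and put $P_0=\mathrm E_{4t}P\wedge\mathrm E_{4t}Q\wedge\nu$. Erasure cannot decrease overlap, so $|P_0|\ge\alpha-2e^{-D}$.

Let $F=\{\mathrm E_{2t}Q\ge\mathrm E_{2t}R\}$. Let $\Phi(x)$ be the probability that $x$ lands in $F$ after each coordinate is further erased with probability $1/2$. This is a test of the channel in (ii), and
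$$|\mathrm E_{2t}Q\wedge\mathrm E_{2t}R|=\mathrm E_{4t}R(\Phi)+\mathrm E_{4t}Q(1-\Phi).$$
Since $1-2(1-\Phi)\le\Phi^2\le\Phi$, Lemma A.4 gives
$$|P_0|-2\,\mathrm E_{4t}Q(1-\Phi)\le P_0(\Phi^2)\le\mathrm E_{4t}R(\Phi)+e^{-18D}.$$
Hence $2|\mathrm E_{2t}Q\wedge\mathrm E_{2t}R|\ge\alpha-3e^{-D}\ge\alpha/2$, that is, $Q\in\mathcal Q_{2t}$. ∎

*Proof of Lemma A.7.* It suffices to cover the feature marginal by $(e^{L+1}/\gamma)^{6/p^2}$ products, since we can then pair each product with each of the $q$ labels. So let $P$ denote the feature marginal. Put $J=p^{-2}(L+1+\log(1/\gamma))$. We claim that
$$\text{every distribution }P'\le P/\gamma\text{ has }|P'\wedge Q|\ge\tfrac12e^{-5J}\text{ for some product }Q.\tag{5}$$
In steps (i)–(iii), $X\sim P'$, $H$ denotes entropy, and $\bar A=[d]\setminus A$.

(i) *Every split has small mutual information.* Let $f(A)=I(X^A;X^{\bar A})$. Mutual information is at most the divergence from any product of two marginals. Using the marginals of $P$,
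$$\mathbb E_{S\sim\pi}f(S)\le\mathbb E\Big[\log\frac{P'(X)}{P(X)}+\iota_S(X)\Big]\le\log\frac1\gamma+L+1=p^2J.$$

The function $f$ is nonnegative and submodular. Let $F(a)$ be its expectation over a random set with independent inclusion probabilities $a$. Then $F$ is nonnegative. It is also concave along nonnegative directions, because all its second partial derivatives are nonpositive.

Fix $A$ and $a\in[p,1-p]^d$, and put $a'=a\vee\mathbf 1_A$. We can write
$$a=pa'+(1-p)a'',\qquad a'=p\mathbf 1_A+(1-p)a''',$$
with $a'',a'''\in[0,1]^d$, $a''\le a'$ and $a'''\ge\mathbf 1_A$. Hence $F(a)\ge pF(a')\ge p^2f(A)$. Averaging over the profiles of $\pi$ gives $f(A)\le J$ for every $A$.

(ii) *A good split.* For uniformly random $A$, the chain rule and the fact that conditioning reduces entropy give
$$\mathbb E\sum_{j\in A}H(X^j\mid X^{\bar A})=\frac12\sum_j\mathbb EH(X^j\mid X^{\bar A\setminus\{j\}})\le\frac12\sum_j\mathbb EH(X^j\mid X^{\bar A\cap[j-1]})=\mathbb EH(X^{\bar A}).$$
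Adding the symmetric inequality, we can fix $A$ with
$$\sum_{j\in A}H(X^j\mid X^{\bar A})+\sum_{j\in\bar A}H(X^j\mid X^A)\le H(X^A)+H(X^{\bar A})\le H(X)+J.\tag{6}$$

(iii) *A product with large overlap.* Given $X$, draw independently $Z^{\bar A}$ from the conditional law of $X^{\bar A}$ given $X^A$, and $Z^A$ from the conditional law of $X^A$ given $X^{\bar A}$. Both $(X^A,Z^{\bar A})$ and $(Z^A,X^{\bar A})$ have law $P'$. Conditional independence gives $I(X;Z)\le2f(A)\le2J$.

Let $Q_z$ be the product distribution whose $j$-th marginal is the law of $X^j$ given $X^{\bar A}=z^{\bar A}$ if $j\in A$, and given $X^A=z^A$ otherwise. By (6), $\mathbb E\log(P'(X)/Q_Z(X))\le J$. Writing $\mu_z$ for the law of $X$ given $Z=z$,
$$\mathbb E\big[\mathrm{KL}(\mu_Z\|P')+\mathrm{KL}(\mu_Z\|Q_Z)\big]=2I(X;Z)+\mathbb E\log\frac{P'(X)}{Q_Z(X)}\le5J.$$
Fix $z$ for which the bracket is at most $5J$. Jensen's inequality under $\mu_z$ gives $\sum_x\sqrt{P'(x)Q_z(x)}\ge e^{-5J/2}$. By Cauchy–Schwarz, $|P'\wedge Q_z|$ is at least half the square of this sum. This proves (5).

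(iv) *Greedy covering.* Let $P_k=(P-Q_1-\dots-Q_k)_+$. While $|P_k|>\gamma$, apply (5) to $P_k/|P_k|$ and call the resulting product $Q_{k+1}$. Then $|P_{k+1}|\le(1-\frac12e^{-5J})|P_k|$. The process stops after at most $\lceil2e^{5J}\log(1/\gamma)\rceil\le e^{6J}$ steps, which is the required number. ∎
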